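# Residual Iterative Sketch: The Gradient Complexity of Constrained Least-Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, how many gradient evaluations a deterministic algorithm needs to solve least-squares over a known convex set. If the transformed tangent cone at the solution has Gaussian width $\mathcal W$, the worst-case number for accuracy $\epsilon$ is

$$\Theta\big(\mathcal W^2+\mathcal W\sqrt{\log(1/\epsilon)}\big).$$

Neither the condition number nor the ambient dimension appears. Our algorithms replace the random matrix of iterative sketching by the residuals already observed. A parameter-free version uses $O(\mathcal W^2+\log(1/\epsilon))$ gradients. An accelerated version reaches error $\exp(-cN^2/\mathcal W^2)$ with $N$ gradients, with no regularity assumption on the constraint. A construction on the simplex shows that this rate is optimal.

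## 1. Introduction

When a least-squares problem is large, the main cost of solving it is multiplication by the data matrix. First-order theory bounds the number of these products by a condition number or by the number of unknowns. Regression and imaging problems, however, usually carry a constraint that gives the solution few degrees of freedom, and one would like to pay only for those.

Random sketching goes some way toward this goal. The Iterative Hessian Sketch (IHS) of Pilanci and Wainwright (2016) converges linearly once the sketch size exceeds a multiple of $\mathcal W^2$. Tang, Golbabaee and Davies (2017) turned it into a first-order solver, GPIS, whose outer loop benefits from the constraint. Their guarantees still require more sketch rows than unknowns. Having observed that the gradient steps also profit from sparsity, they called for an analysis of this effect for sketched and full gradients on general data matrices.

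We study the complexity question behind that observation. *For an arbitrary data matrix, how much can a gradient method gain from the structure of the solution?* We show that gradients alone give the full dimension reduction associated with Gaussian sketches. We also show that linear convergence is not the best possible.

### 1.1 Main Contributions

- **A deterministic sketch that adapts to the constraint.** The Residual Iterative Sketch (RIS) adds one row to its sketch per gradient. It needs $O(\mathcal W^2+\log(1/\epsilon))$ gradients and has no tuning parameters. It also competes with every structured feasible point, whether or not the minimizer is structured (Theorem 1).

- **Superlinear convergence over every convex set.** The accelerated variant Acc-RIS needs $O(\mathcal W^2+\mathcal W\sqrt{\log(1/\epsilon)})$ gradients. We assume no strong convexity, strict complementarity, polyhedrality or smoothness of the boundary (Theorem 2).

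- **A matching lower bound.** Both terms are necessary for every deterministic algorithm, even with unlimited computation (Theorem 3). In particular, the finite termination of conjugate gradients does not extend to solutions of bounded width.

### 1.2 Background

Let $\mathcal K\subset\mathbb R^d$ be compact and convex, $A\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$. We consider

$$x^\star\in\arg\min_{x\in\mathcal K} f(x),\qquad f(x)=\tfrac12\|r(x)\|^2,\qquad r(x)=Ax-y .$$

An algorithm knows $\mathcal K$ and a point $x_0\in\mathcal K$. It learns about $(A,y)$ only through *calls*, each of which returns $f(x)$ and $\nabla f(x)$ at a chosen $x\in\mathbb R^d$. A call costs one product with $A$ and one with $A^T$. The goal is a point $\hat x\in\mathcal K$ with

$$f(\hat x)-f(x^\star)\le\epsilon f(x_0). \tag{1}$$

This also controls the solution error, since $\|A(\hat x-x^\star)\|^2\le 2(f(\hat x)-f(x^\star))$.

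Accelerated projected gradient uses $O(\sqrt\kappa\log(1/\epsilon))$ calls, where $\kappa$ is the condition number (Nesterov, 2013). Alternatively, $d+1$ calls determine $f$ completely. Oymak, Recht and Soltanolkotabi (2018) give width-dependent rates for projected gradient when $A$ is itself random.

IHS has stronger access to the data, since it forms $SA$ for a random $S$ with $m$ rows. For Gaussian $S$ each iteration contracts the error by $O(\mathcal W/\sqrt m)$, for a total of $O(\mathcal W^2\log(1/\epsilon))$ products. A subspace embedding can be reused across iterations (Wang and Xu, 2018; Lacotte and Pilanci, 2019). Even granting such reuse down to $m\asymp\mathcal W^2$, the count is of order

$$m+\frac{\log(1/\epsilon)}{\log(m/\mathcal W^2)} .$$

Up to constants, this is never below our bound. For fixed $\mathcal W$ it is at best $\log(1/\epsilon)/\log\log(1/\epsilon)$, against our $\sqrt{\log(1/\epsilon)}$.

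Several ingredients have precedents. Brust and Saunders (2022) sketch with past residuals to solve unconstrained linear systems. Our weighted sums of residuals follow the perceptron argument (Novikoff, 1962). Our probing step is a Gaussian form of the center-of-gravity method (Levin, 1965), and the lower bounds use resisting oracles (Nemirovski and Yudin, 1983).

Without constraints, Braverman et al. (2020) show that $\widetilde\Omega(d)$ calls are needed even with randomization. Martínez-Rubio and Guzmán (2026) and Loginov et al. (2026) use the mean width of the whole domain to obtain polynomial rates for general convex functions. Those rates depend on Lipschitz or smoothness constants.

## 2. Residual Iterative Sketch

### 2.1 The Proposed Algorithms

A call at $x_i$ reveals a whole affine function of $x$:

$$\langle r(x_i),r(x)\rangle=2f(x_i)+\langle\nabla f(x_i),x-x_i\rangle. \tag{2}$$

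Let $P$ be the orthogonal projector onto the span of the residuals of all calls made so far. By (2), the sketched residual $Pr(x)$ is known for every $x$, in an orthonormal basis of that span. Every vector of $\mathbb R^n$ used by the algorithms is a known combination of observed residuals.

For a new call at $x$, with $P$ the projector before the call, write

$$(I-P)r(x)=\beta q,\qquad \beta\ge0,\quad\|q\|=1 .$$

If $\beta=0$, put $q=0$ and $1/\beta=\infty$.

The case $r(x^\star)=0$ shows why this sketch adapts to structure. Repeatedly minimizing $\|Pr(x)\|$ over $\mathcal K$ then produces mutually orthogonal residuals, all in the cone generated by $A(\mathcal K-x^\star)$. A convex cone containing $k$ such nonzero vectors contains a $k$-dimensional orthant, so $k=O(1+\mathcal W^2)$.

When $r(x^\star)\ne0$ the apex of the cone is unknown. We compensate with a linear term. For $\rho>0$, let $\mathrm{SP}(z,\rho)$ be an approximate solution of the sketched program

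$$\min_{x\in\mathcal K}\ \langle z,r(x)\rangle+\tfrac\rho2\|Pr(x)\|^2 .$$

Precisely, it is any $x\in\mathcal K$ such that

$$\langle z+\rho Pr(x),\,r(x)-r(x')\rangle\le 1/\rho\qquad\text{for all }x'\in\mathcal K. \tag{3}$$

**Algorithm 1 (RIS).** Make a call at $x_0$, and stop if $f(x_0)=0$. Set $z=0$ and $\Lambda=1/\|r(x_0)\|$. Then run STAGE repeatedly.

> **STAGE.** Set $\Lambda_{\rm old}=\Lambda$. Repeat the following *basic step* until $\Lambda\ge2\Lambda_{\rm old}$.
>
> 1. Make a call at $x=\mathrm{SP}(z,\Lambda)$, obtaining $\beta$.
> 2. Set $w=\min\{\Lambda,1/\beta\}$. Update $z\leftarrow z+w\,r(x)$ and $\Lambda\leftarrow\Lambda+w$.
>
> Return the $w$-weighted average of the points $x$ of this stage.

The number $1/\Lambda$ is the scale at which the algorithm currently works. The accelerated method tries to multiply $\Lambda$ by a large factor in one move. Put $M_j=2^{\ell2^j}$, where $\ell\ge2$ is a sufficiently large universal integer, and write $t_\pm=\max\{\pm t,0\}$.

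**Algorithm 2 (Acc-RIS).** The inputs are $\delta\ge1$ and an integer $J\ge0$. Initialize as in Algorithm 1, and set $z_j=0$ and $H_j\equiv0$ for $1\le j\le J$. Run LEVEL($J$) exactly $\lceil2^J\delta\rceil$ times. Then return the output of one more STAGE.

> **LEVEL(0).** Run STAGE $\ell$ times.
>
> **LEVEL($j$)** for $j\ge1$, with $M=M_j$.
>
> 1. Let $\hat x$ be the output of STAGE. For the rest of this invocation, fix $\rho=M\Lambda$, $P_0=P$ and $\mathcal X=\{x\in\mathcal K:\|P_0r(x)-r(\hat x)\|\le M/\Lambda\}$.
> 2. *Probe.* Let $\bar\lambda$ be the mean of the density proportional to $e^{-\|\lambda\|^2/2-H_j(\lambda)}$. Make a call at a minimizer $\tilde x$ of $\langle\bar\lambda,r(\cdot)\rangle$ over $\mathcal X$.
> 3. *Test.* Make a call at $x=\mathrm{SP}(z_j,\rho)$, obtaining $\beta$ and $q$. If $\rho\beta\le1$, set $z_j\leftarrow z_j+\rho\,r(x)$, *jump* to $\Lambda\leftarrow\rho$, and return.
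> 4. *Failure.* Otherwise run LEVEL($j-1$) four times, and let $\hat x'$ be the output of one more STAGE. Then:
>    - **(a)** If $\langle q,r(\hat x')\rangle\le1/(2\rho)$, set $z_j\leftarrow z_j+r(x)/\beta$.
>    - **(b)** If not, and $\hat x'\in\mathcal X$, add $\langle\lambda,a\rangle_-$ to $H_j(\lambda)$, where $a=\dfrac{r(\tilde x)-r(\hat x')}{\|(I-P_0)(r(\tilde x)-r(\hat x'))\|}$.
>    - **(c)** Otherwise do nothing.

After a failed test, the lower levels supply a more accurate solution, which is used to diagnose the failure. In case (a) the test found a new direction of the cone. In case (b) the probe yields a cut that localizes the dual cone. The Gaussian width limits how often either can happen.

## 3. Convergence Analysis

### 3.1 General Theory

Throughout, $c$ and $C$ denote positive universal constants, and $g$ is a standard Gaussian vector.

**Definition 1.** The statistical dimension of a closed convex cone $\mathcal T$ is $\delta(\mathcal T)=E\|\Pi_{\mathcal T}g\|^2$, where $\Pi_{\mathcal T}$ is the Euclidean projection onto $\mathcal T$.

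It satisfies $\mathcal W^2\le\delta(\mathcal T)\le\mathcal W^2+1$, where $\mathcal W=E\sup_{v\in\mathcal T\cap\mathbb S^{n-1}}\langle g,v\rangle$ (Amelunxen et al., 2014).

**Definition 2.** For $x\in\mathcal K$, let $\mathcal T(x)$ be the closed cone generated by $A(\mathcal K-x)$, and let $\delta(x)=\delta(\mathcal T(x))$.

The cone $\mathcal T(x^\star)$ is the one that governs IHS and GPIS. Our first result holds for the cone at any feasible point.

**Theorem 1** (Linear convergence of RIS). *Let $\hat x$ be the output of the last stage that Algorithm 1 completes within $N$ calls, or $x_0$ if there is none. For every $x^\circ\in\mathcal K$ and every $N\ge C(1+\delta(x^\circ))$,*

$$f(\hat x)\le f(x^\circ)+e^{-cN}f(x_0).$$

Taking $x^\circ=x^\star$ gives (1) after $O(1+\delta(x^\star)+\log(1/\epsilon))$ calls. The width is paid once, and the contraction factor is universal.

**Theorem 2** (Superlinear convergence of Acc-RIS). *Suppose $\delta\ge\max\{1,\delta(x^\star)\}$. Algorithm 2 makes at most $C2^J\delta$ calls and returns $\hat x\in\mathcal K$ with*

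$$f(\hat x)-f(x^\star)\le \exp(-4^J\delta)\,f(x_0).$$

*With the least $J\ge0$ such that $4^J\delta\ge\log(1/\epsilon)$, it achieves (1) in at most $C\big(\delta+\sqrt{\delta\log(1/\epsilon)}\big)$ calls.*

**Theorem 3** (Lower bound). *Let $\delta\ge6$ and $0<\epsilon\le1/2$. There are a set $\mathcal K$, either a simplex or a Euclidean ball, and a point $x_0\in\mathcal K$ with the following property. Any deterministic algorithm that achieves (1) for all $(A,y)$ with $\delta(x^\star)\le\delta$ makes at least*

$$c\big(\delta+\sqrt{\delta\log(1/\epsilon)}\big)$$

*calls on one of these instances.*

The proofs are in the supplementary materials.

### 3.2 Explicit Bounds for Sparse Solutions

Any width estimate derived for sketching now gives a gradient count. We illustrate this with a standard estimate of the kind used by Pilanci and Wainwright (2015).

**Proposition 1.** *Let $x^\circ\in\mathcal K$ have support $S$. Suppose the columns of $A$ outside $S$ have norm at most one, and $\|p_{S^c}\|_1\le\Gamma\|Ap\|$ for all $p\in\mathcal K-x^\circ$. Then*

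$$\delta(x^\circ)\le2|S|+C\Gamma^2\log(2d).$$

For example, let $\mathcal K$ be the $\ell_1$ ball of radius $\|x^\circ\|_1$, and suppose $\|Ap\|^2\ge\mu\|p\|^2$ on $\mathcal K-x^\circ$. Since $\|p_{S^c}\|_1\le\|p_S\|_1$ there, we may take $\Gamma^2=|S|/\mu$. RIS then fits the data as well as $x^\circ$, up to $\epsilon f(x_0)$, after

$$O\big(|S|+\mu^{-1}|S|\log(2d)+\log(1/\epsilon)\big)$$

gradients. The sketch has at most this many rows, which can be far fewer than $d$. Neither $\|A\|$ nor the sparsity of $x^\star$ enters.

## 4. Implementation of RIS and Acc-RIS

- **Storing the sketch.** After $N$ calls, RIS holds at most $N$ affine functions $\langle q_i,r(\cdot)\rangle$, together with $A^Tz$. A Gram–Schmidt update based on (2) takes $O(Nd)$ operations.

- **Inner loop.** Projected gradient on the sketched program meets (3) after finitely many steps, without touching $A$. The number of these steps may depend on conditioning. Our theorems count accesses to the data only.

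- **The probe.** The vector $\bar\lambda$ is the mean of an explicit log-concave density in dimension at most $N$. We assume that it and $\tilde x$ are computed exactly, and we assume exact arithmetic throughout.

- **Running time.** Our products are sequential, whereas a random sketch can be formed in one pass or by a fast transform. We report no experiments and make no claim about wall-clock time.

## 5. Conclusions

The deterministic gradient complexity of constrained least-squares is $\Theta(\mathcal W^2+\mathcal W\sqrt{\log(1/\epsilon)})$. The Gaussian width, familiar as the size of a random sketch, therefore also measures the cost of the problem when neither the data nor the algorithm is random. Whether randomization can improve the second term remains open.

## 6. Supplementary Materials

### 6.1 The proof of Theorem 1

Write $r^\star=r(x^\star)$ and $\mathcal T=\mathcal T(x^\star)$. Let $\mathcal T^*=\{\lambda:\langle\lambda,v\rangle\ge0\text{ for all }v\in\mathcal T\}$ be the dual cone. Optimality of $x^\star$ means $r^\star\in\mathcal T^*$.

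For a call at $x\in\mathcal K$, with $P$ the projector before the call, define

$$v=r(x)-r^\star\in\mathcal T,\qquad h=Pr(x)-r^\star,\qquad u=(I-P)r^\star,\qquad\theta=\langle r^\star,q\rangle .$$

Then

$$v=h+\beta q,\qquad\langle h,q\rangle=-\theta,\qquad\|u\|\le\|h\|,\qquad f(x)-f(x^\star)=\langle r^\star,v\rangle+\tfrac12\|v\|^2. \tag{4}$$

The call decreases $\|u\|^2$ by $\theta^2$. The vectors $q$ of different calls are orthogonal.

The first lemma says that vectors of a narrow cone with a small sum cannot keep pointing in new directions.

**Lemma 1.** *Let $v_1,\dots,v_k$ lie in a closed convex cone $\mathcal U$. Let $q_1,\dots,q_k$ be mutually orthogonal, each of norm zero or one. Then*

$$\sum_i\langle q_i,v_i\rangle\le\sqrt{\tfrac\pi2\,\delta(\mathcal U)}\ \Big(\big\|\textstyle\sum_iv_i\big\|^2+\sum_i\|v_i\|^2\Big)^{1/2}.$$

*Proof.* Let $b_i=\mathbf 1\{\langle g,q_i\rangle>0\}$ if $q_i\ne0$, and let $b_i$ be an independent fair bit otherwise. The $b_i$ are independent fair bits. The vector $V=\sum b_iv_i$ lies in $\mathcal U$, and

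$$E\langle g,V\rangle=\frac1{\sqrt{2\pi}}\sum_i\langle q_i,v_i\rangle,\qquad E\|V\|^2=\frac14\Big\|\sum_iv_i\Big\|^2+\frac14\sum_i\|v_i\|^2 .$$

Since $\langle g,V\rangle\le\|\Pi_{\mathcal U}g\|\,\|V\|$, Cauchy–Schwarz gives the claim. ∎

Each of the vectors $z$ and $z_j$ has the form $\sum w_ir(x_i)$ with $w_i\ge0$. Its *centered version* is $s=\sum w_iv_i$.

**Lemma 2.** *Suppose a call is made at $x=\mathrm{SP}(z,\rho)$. Let $s$ be the centered version of $z$, and let $w=\min\{\rho,1/\beta\}$. Then*

$$\|s+wv\|^2+w\rho\big(\|h\|^2+2\langle r^\star,v\rangle\big)\le\|s\|^2+3+2\rho\,\theta_+ .$$

*If $w=\rho$, the last term can be omitted.*

*Proof.* Apply (3) with $x'=x^\star$. We have $\langle z,v\rangle\ge\langle s,v\rangle$ and $Pr(x)=r^\star+h$. Hence (4) gives

$$\langle s,v\rangle\le1/\rho-\rho\big(\langle r^\star,v\rangle+\|h\|^2-\beta\theta\big).$$

Also $\|v\|^2=\|h\|^2-2\beta\theta+\beta^2$. Therefore

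$$\|s+wv\|^2-\|s\|^2\le\frac{2w}\rho+w^2\beta^2-2w\rho\langle r^\star,v\rangle-w(2\rho-w)\|h\|^2+2w\beta(\rho-w)\theta .$$

Now use $w\le\rho$ and $w\beta\le1$. ∎

The next lemma covers both algorithms. Consider an initial segment of a run containing $N$ calls. Let $\mathsf S$ be the number of stages that have made a call, and put

$$B=N+\sum_{\text{jumps}}\rho^2\|u\|^2 ,$$

where $u$ belongs to the test that caused the jump. For Algorithm 1, $B=N$.

For a completed stage $p$ with output $\hat x_p$, let $e_p=r(\hat x_p)-r^\star\in\mathcal T$, and let $\Lambda_p$ be the value of $\Lambda$ at its end. From now on $s$ is the centered version of the main vector $z$. Unindexed sums in this subsection run over basic steps, with $\Lambda$ taken before the step.

**Lemma 3.**

1. *At all times $\|s\|^2\le CB$. Also $\sum w\Lambda(\|h\|^2+\langle r^\star,v\rangle)\le CB$ and $\sum w^2\|v\|^2\le CB$.*
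2. *Every completed stage satisfies $f(\hat x_p)-f(x^\star)\le CB/\Lambda_p^2$.*
3. *We have $\sum_p\Lambda_p\|e_p\|\le CB$. For $\lambda\in\mathcal T^*$ and the final value of $s$, we have $\sum_p\Lambda_p\langle\lambda,e_p\rangle\le2\langle\lambda,s\rangle$.*
4. *The number of basic steps is at most*
$$C\sqrt{B\mathsf S}+\sum w\langle q,v\rangle\le C\sqrt{B(\mathsf S+\delta(x^\star))}.$$

*Proof.* (1) Let $\Phi=\|s\|^2+\frac14\Lambda^2\|(I-P)r^\star\|^2$. Initially $\Phi\le1/4$. A basic step increases the second term by at most $\frac34w\Lambda\|u\|^2-\frac14\Lambda^2\theta^2$, because $w\le\Lambda$. We have $\|u\|\le\|h\|$ and $2\Lambda|\theta|-\frac14\Lambda^2\theta^2\le4$. So Lemma 2 gives

$$\Phi_{\rm new}+w\Lambda\big(\tfrac14\|h\|^2+2\langle r^\star,v\rangle\big)\le\Phi+7 .$$

Other calls do not increase $\Phi$, and a jump adds at most $\frac14\rho^2\|u\|^2$. Summing proves the first two bounds. The third follows from $w^2\|v\|^2\le2w\Lambda\|h\|^2+2$.

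(2) A stage ends with $2\Lambda_{\rm old}\le\Lambda_p<4\Lambda_{\rm old}$. Its total weight $\omega_p=\Lambda_p-\Lambda_{\rm old}$ is therefore at least $\Lambda_p/2$, and $\Lambda\ge\Lambda_p/4$ throughout it. The vector $\omega_pe_p$ is the increment of $s$ over the stage. Part 1 now gives $\|e_p\|^2\le CB/\Lambda_p^2$ and $\langle r^\star,e_p\rangle\le CB/\Lambda_p^2$. The last identity in (4), which holds for every point, finishes the argument.

(3) We have $\sum_p\Lambda_p\|e_p\|\le2\sum w\|v\|\le C\sqrt{NB}\le CB$. The second claim follows from $\Lambda_p\le2\omega_p$ and $\langle\lambda,v\rangle\ge0$.

(4) Every basic step satisfies $1\le w/\Lambda+w\beta$, and $\beta\le\langle q,v\rangle+\|h\|$ by (4). Moreover $\sum w/\Lambda\le\min\{N,3\mathsf S\}$. By Cauchy–Schwarz and part 1, $\sum w\|h\|\le C\sqrt{B\mathsf S}$. This proves the first bound. The second follows from Lemma 1 applied to the vectors $wv$. ∎

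*Proof of Theorem 1.* Let $\Lambda$ be the current value after $N$ calls. Put $\Delta=\|r(x^\circ)-r^\star\|$, so that $\Delta^2/2\le f(x^\circ)-f(x^\star)$. By Lemma 3(2), or by the initial choice of $\Lambda$ if no stage is complete,

$$f(\hat x)-f(x^\star)\le C_1N/\Lambda^2 \tag{5}$$

for a universal $C_1$. If the right side is at most $\Delta^2/2$, we are done. So assume $\Lambda\Delta\le\sqrt{2C_1N}$.

Apply Lemma 1 to the vectors $w(r(x)-r(x^\circ))\in\mathcal T(x^\circ)$. Since $\sum w\le\Lambda$, Lemma 3(1) yields

$$\sum w\langle q,v\rangle\le C\sqrt{\delta(x^\circ)}\,(\sqrt N+\Lambda\Delta)+\Lambda\Delta\le C\sqrt{N(1+\delta(x^\circ))}.$$

There are $N-1$ basic steps, so Lemma 3(4) gives $N\le C(1+\delta(x^\circ)+\mathsf S)$. If the constant in the hypothesis on $N$ is large enough, this forces $\mathsf S\ge cN$. Finally $\Lambda\ge2^{\mathsf S-1}/\|r(x_0)\|$. The right side of (5) is thus at most $CN4^{-\mathsf S}f(x_0)\le e^{-cN}f(x_0)$. ∎

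### 6.2 The proof of Theorem 2

We need a lower bound on Gaussian integrals that concentrate near the dual cone. Write $g^*=\Pi_{\mathcal T^*}g$.

**Lemma 4.** *We have $\|Eg^*\|^2\le\delta(\mathcal T)$. For every measurable $H\ge0$ and every $0<\zeta<1$,*

$$-\log Ee^{-H(g)}\le\delta(\mathcal T)\log(1/\zeta)+EH\big((1-\zeta)g^*+\zeta g\big).$$

*Proof.* Let $\Pi=\Pi_{-\mathcal T}$. Moreau's decomposition gives $g=g^*+\Pi g$ with orthogonal summands. Hence $Eg^*=-E\Pi g$, which proves the first claim.

Let $F(g)=(1-\zeta)g^*+\zeta g=g-(1-\zeta)\Pi g$. This map is Lipschitz and strongly monotone, hence injective. It satisfies $\|F(g)\|\le\|g\|$.

Almost everywhere, the Jacobian of $\Pi$ is symmetric with eigenvalues in $[0,1]$. On that interval $1-(1-\zeta)t\ge\zeta^t$, so $\det DF\ge\zeta^{\operatorname{div}\Pi}$. A change of variables therefore gives

$$Ee^{-H(g)}\ge E\big[e^{-H(F(g))}\,\zeta^{\operatorname{div}\Pi(g)}\big].$$

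Gaussian integration by parts gives $E\operatorname{div}\Pi(g)=E\langle g,\Pi g\rangle=\delta(\mathcal T)$. Jensen's inequality finishes the proof. ∎

*Proof of Theorem 2.* Fix an initial segment of the run with $N$ calls. Let $I_j$ be the number of invocations of LEVEL($j$) that have made a call. Each begins with a stage of its own, so $I:=\sum_jI_j\le N$. The constants $C$ in this proof do not depend on $\ell$.

By induction on $j$, a completed invocation of LEVEL($j$) multiplies $\Lambda$ by at least $M_j$. A failure multiplies it by at least $M_{j-1}^4=M_j^2$ during step 4.

For a completed failure, put $e'=r(\hat x')-r^\star$, and let $\Lambda'$ be the value of $\Lambda$ when $\hat x'$ is returned. Then $\rho\le\Lambda'/M_j$. Different failures use different stages. Summing over the completed failures at level $j$, Lemma 3(3) gives

$$\sum\rho\|e'\|\le\frac{CB}{M_j},\qquad\sum\rho\langle\lambda,e'\rangle\le\frac{2\langle\lambda,s\rangle}{M_j}\quad(\lambda\in\mathcal T^*). \tag{6}$$

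Note also that lower levels never change $z_j$ or $H_j$.

**Step 1: the cost of the jumps.** Let $s_j$ be the centered version of $z_j$. It changes after a successful test, with weight $w=\rho$, and in case (a), with weight $w=1/\beta<\rho$. In case (a),

$$\rho\,\theta_+\le\tfrac12+\rho\|e'\|. \tag{7}$$

Sum Lemma 2 over these updates and use (6):

$$\|s_j\|^2+\sum w\rho\|h\|^2\le4I_j+CB/M_j. \tag{8}$$

At a jump, $\rho^2\|u\|^2\le w\rho\|h\|^2$. Summing (8) over $j$ therefore gives $B\le5N+CB/M_0$. For large $\ell$ this yields $B\le10N$.

We now fix $j\ge1$, write $M=M_j$, and count the three kinds of failure.

**Step 2: case (a).** For such a failure, (4) and (7) give

$$\langle q,wv\rangle=1-w\theta\ge\tfrac12-\rho\|e'\|.$$

Apply Lemma 1 to all the summands $wv$ of $s_j$, replacing $q$ by zero for successful tests. We use (6), (8) and $w^2\|v\|^2\le2w\rho\|h\|^2+2$. The number of these failures is then at most

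$$\frac{CN}M+C\sqrt{\delta\Big(I_j+\frac NM\Big)}\le\frac{I_j}8+C\Big(\delta+\frac NM\Big).$$

**Step 3: case (b).** The test direction $q$ is orthogonal to $r(\tilde x)$ and to the range of $P_0$. Hence

$$\|(I-P_0)(r(\tilde x)-r(\hat x'))\|\ge\langle q,r(\hat x')\rangle>\frac1{2\rho}. \tag{9}$$

In particular $a$ is well defined. Both $\tilde x$ and $\hat x'$ lie in $\mathcal X$, so $\|P_0(r(\tilde x)-r(\hat x'))\|\le2M^2/\rho$. With (9), this gives $\|a\|\le5M^2$. The choice of $\tilde x$ gives $\langle\bar\lambda,a\rangle\le0$.

Let $Z=Ee^{-H_j(g)}$, which starts at one. Draw $\lambda$ from the density used by the probe. Before the update, $H_j$ is convex and depends only on $P_0\lambda$. Therefore $\langle\lambda,a\rangle=X+G$, where $G$ is standard normal and $X$ is independent of $G$ and log-concave, with $EX\le0$.

Grünbaum's inequality states that a real log-concave variable satisfies $\Pr(X\le EX)\ge1/e$ (see Lovász and Vempala, 2007). Thus $\Pr(\langle\lambda,a\rangle\le-1)\ge0.15/e$, and the update multiplies $Z$ by at most $0.97$.

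To bound the final $Z$ from below, apply Lemma 4 with $\zeta=M^{-3}$. We have $r(\tilde x)-r(\hat x')=(r(\tilde x)-r^\star)-e'$, and both $r(\tilde x)-r^\star$ and $e'$ lie in $\mathcal T$. By (9), each summand of $H_j$ satisfies

$$\langle(1-\zeta)g^*+\zeta g,\,a\rangle_-\le2\rho\langle g^*,e'\rangle+\zeta|\langle g,a\rangle| .$$

Sum, take expectations and use (6):

$$-\log Z\le3\delta\log M+\frac{4\|Eg^*\|\,\|s\|}M+\frac{5N}M\le C\Big(\delta\log M+\frac NM\Big).$$

The last step uses $\|Eg^*\|\,\|s\|\le C\sqrt{\delta N}\le C(\delta+N)$. So case (b) occurs at most $C(\delta\log M+N/M)$ times.

**Step 4: case (c).** Let $p$ be the stage that produced $\hat x$. The residual $r(\hat x)$ lies in the range of $P_0$. So $\hat x'\notin\mathcal X$ implies $\Lambda_p\|e_p\|+\Lambda'\|e'\|>M$. By Lemma 3(3), this happens at most $CN/M$ times.

**Step 5: summing over the levels.** Each failure starts at most four invocations of the next lower level, and at most one failure per level is unfinished. Steps 2–4 give

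$$I_{j-1}\le\tfrac12I_j+C\big(\delta\log M_j+N/M_j\big),\qquad1\le j\le J .$$

Put $t=\lceil2^J\delta\rceil\ge I_J$. Summing over $j$ gives $I\le C(\ell t+2^{-\ell}N)$.

There are at most $2I$ probes and tests, and $\mathsf S\le\ell I+1$. By Lemma 3(4),

$$N\le1+2I+C\sqrt{N(\ell I+1+\delta)} .$$

It follows that $N\le C(\ell I+\delta)\le C\ell^2t+C\ell2^{-\ell}N$. For large $\ell$ the last term is at most $N/2$, so $N\le C\ell^2t$. This holds for every initial segment. The algorithm therefore terminates within that many calls.

At the end, $\Lambda\ge M_J^t/\|r(x_0)\|$. Lemma 3(2) gives

$$f(\hat x)-f(x^\star)\le C\ell^2t\,2^{-2\ell2^Jt}f(x_0)\le e^{-2^Jt}f(x_0)\le e^{-4^J\delta}f(x_0),$$

once $\ell$ is a large enough universal constant. ∎

### 6.3 The proof of Theorem 3

We prove the two terms separately and use whichever construction gives more. In both, the algorithm makes $D-1$ calls at points $x_1,\dots,x_{D-1}$, padded if necessary, and outputs $x_D\in\mathcal K$.

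#### 6.3.1 The term $\delta$

This is the classical chain construction. Let $D=\lfloor\delta\rfloor$, let $\mathcal K$ be the ball of radius $\sqrt D$ in $\mathbb R^{2D}$, and let $x_0=0$. On receiving $x_k$, choose a unit vector $o_k$ orthogonal to $x_1,\dots,x_k$ and to $o_1,\dots,o_{k-1}$. Put

$$f(x)=\tfrac12(\langle o_1,x\rangle-1)^2+\tfrac D2\sum_{k=2}^D\langle o_k-o_{k-1},x\rangle^2 .$$

The answer at $x_k$ depends only on $o_1,\dots,o_k$, so all answers are consistent with $f$. The matrix has $D$ rows, so $\delta(x^\star)\le D$. The minimum is zero, attained at $\sum_ko_k$.

Since $\langle o_D,x_D\rangle=0$, telescoping and Cauchy–Schwarz give $1\le(1+\frac{D-1}D)\,2f(x_D)$. Hence $f(x_D)>1/4=f(x_0)/2$, and at least $D$ calls are necessary.

#### 6.3.2 The term $\sqrt{\delta\log(1/\epsilon)}$

Fix integers $m,b\ge1$ and set $D=mb$. For a small universal $c_0>0$, put

$$\gamma=2^{-b},\qquad\eta=c_04^{-b},\qquad\tau=\eta^2 .$$

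Constants $C$ below do not depend on $c_0$.

Let $\Sigma=\{\pm1\}^D$, let $\mathcal K$ be the probability simplex in $\mathbb R^\Sigma$, and let $y=0$. The point $x_0\in\mathcal K$ is arbitrary. Column $\sigma$ of $A$ will be

$$\big(p(\sigma),a_1(\sigma),\dots,a_D(\sigma)\big)\in\mathbb R^{2m}\times\mathbb R^D .$$

The part $p$ is fixed in advance and keeps the cone narrow. The rows $a_k$ are chosen adaptively. They make a vertex $\sigma^\star$ optimal, and each call fixes only one of its signs.

**The fixed rows.** Split the indices $1,\dots,D$ into $m$ consecutive blocks of length $b$, and split $\mathbb R^{2m}$ into $m$ coordinate planes. For $k=(i-1)b+l$ with $1\le l\le b$, define two vectors in plane $i$:

$$d_k(\sigma)=\Big(1,\,-\sum_{l'=1}^{l-1}2^{-l'}\sigma_{(i-1)b+l'}\Big),\qquad\lambda_i(\sigma)=\Big(\sum_{l'=1}^{b}2^{-l'}\sigma_{(i-1)b+l'},\,1\Big).$$

Both have norm at most $\sqrt2$. The vector $d_k$ depends only on the signs before position $k$, and

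$$\sigma_k\langle\lambda_i(\sigma),d_k(\sigma)\rangle\ge2^{-l}-\sum_{l'=l+1}^b2^{-l'}=\gamma. \tag{10}$$

Set $p(\sigma)=\sum_{k=1}^D\tau^k\sigma_kd_k(\sigma)$.

**Choosing the signs.** Let $\Sigma_k$ be the set of strings that agree with $\sigma^\star$ in the first $k$ positions. For $k<D$ we maintain a linear map $\mathcal E_k:\mathbb R^{\Sigma_k}\to\mathbb R^\Sigma$ with three properties: $\mathcal E_k\phi$ extends $\phi$, it has the same supremum norm as $\phi$, and it is orthogonal to $x_1,\dots,x_k$. The map $\mathcal E_0$ is the identity.

On receiving $x_k$, put $\psi=\mathcal E_{k-1}^Tx_k\in\mathbb R^{\Sigma_{k-1}}$. Choose $\sigma_k^\star$ so that $\Sigma_k$ carries at most half of the $\ell_1$ norm of $\psi$. Extend $\phi\in\mathbb R^{\Sigma_k}$ to the other half $\Sigma'=\Sigma_{k-1}\setminus\Sigma_k$ by

$$\phi(\sigma)=-\operatorname{sign}(\psi(\sigma))\,\frac{\sum_{\Sigma_k}\phi\psi}{\sum_{\Sigma'}|\psi|},$$

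or by zero if $\psi=0$. This extension is orthogonal to $\psi$ and does not increase the supremum norm. Following it by $\mathcal E_{k-1}$ defines $\mathcal E_k$.

Choose the last sign so that the output satisfies $x_D(\sigma^\star)\le1/2$.

**The adaptive rows.** Write $d_k=d_k(\sigma^\star)$ and $p_k=\sum_{j\le k}\tau^j\sigma_j^\star d_j$. Starting from $G_0=I$, define

$$\xi_k=-\eta\,\sigma_k^\star G_{k-1}d_k,\qquad G_k=G_{k-1}+\xi_k\xi_k^T,\qquad\alpha_k(p)=\tau^k/\eta+\langle\xi_k,p-p_k\rangle .$$

By induction, $\xi_k$ lies in the plane of $d_k$, $\|\xi_k\|\le2\eta$, and $\|G_k\|\le1+4b\eta^2\le\sqrt2$. Since $(\tau^k/\eta)\xi_k=-G_{k-1}(p_k-p_{k-1})$, a second induction gives

$$p+\sum_{j\le k}\alpha_j(p)\,\xi_j=G_k(p-p_k)\qquad\text{for all }p\in\mathbb R^{2m}. \tag{11}$$

On $\Sigma_{k-1}$ set

$$a_k(\sigma)=\alpha_k(p(\sigma))+\eta\tau^k\,\mathbf 1\{\sigma\notin\Sigma_k\},$$

and extend $a_k$ to $\Sigma$ by $\mathcal E_{k-1}$. On $\Sigma_{k-1}$ we have $\|p(\sigma)-p_k\|\le C\tau^k$. Hence

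$$a_k(\sigma^\star)\ge\frac{\tau^k}{2\eta},\qquad\|a_k\|_\infty\le\frac{2\tau^k}\eta. \tag{12}$$

The row $a_k$ is determined once $\sigma_k^\star$ is chosen, and every later row is orthogonal to $x_k$. So the $k$th call can be answered from $p,a_1,\dots,a_k$, consistently with the final matrix. Every column has norm at most $C\eta$, so $f(x_0)\le1$.

**The vertex $\sigma^\star$ is optimal.** Let $r^\star$ be column $\sigma^\star$, and let $v_\sigma$ be column $\sigma$ minus $r^\star$. Suppose $\sigma$ first differs from $\sigma^\star$ at position $k=k(\sigma)$. Then

$$\Delta:=p(\sigma)-p(\sigma^\star)=-2\tau^k\sigma_k^\star d_k+O(\tau^{k+1}),$$

$$a_j(\sigma)-a_j(\sigma^\star)=\langle\xi_j,\Delta\rangle+\eta\tau^k\mathbf 1\{j=k\}\qquad(j\le k). \tag{13}$$

By (11)–(13) and $\tau=\eta^2$,

$$\begin{aligned}\langle r^\star,v_\sigma\rangle&=\langle G_k(p(\sigma^\star)-p_k),\Delta\rangle+\eta\tau^ka_k(\sigma^\star)+\sum_{j>k}a_j(\sigma^\star)\big(a_j(\sigma)-a_j(\sigma^\star)\big)\\&\ge\tau^{2k}\big(\tfrac12-C\tau\big)\ge\tfrac14\tau^{2k}.\end{aligned}$$

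Thus the vertex $\sigma^\star$ is the minimizer $x^\star$. The output has at least half of its mass on other vertices. So, for a universal $C_2$,

$$f(x_D)-f(x^\star)\ge\tfrac18\tau^{2D}>e^{-C_2mb^2}. \tag{14}$$

**The cone is narrow.** Write a vector of $\mathbb R^{2m}\times\mathbb R^D$ as $(\pi,\omega)$. Let $\pi_i$ be its part in plane $i$ and $\omega_i$ its $b$ coordinates in block $i$. Put $\lambda_i=\lambda_i(\sigma^\star)$.

First take $(\pi,\omega)=v_\sigma$, with $k=k(\sigma)$ in block $i'$. For $i<i'$ we have $\pi_i=0$. Then (13) gives $\omega_i=0$, because the $\xi_j$ of block $i$ lie in plane $i$.

An index $j>k$ in block $i\ge i'$ has $j-k\ge\max\{1,i-i'\}$, so $\tau^j/\eta\le2\eta\tau^k2^{i'-i}$. Combining this with (10), (12) and (13) gives, for $i\ge i'$,

$$-\langle\lambda_i,\pi_i\rangle\ge2\gamma\tau^k\mathbf 1\{i=i'\}-C\eta\tau^k2^{i'-i},\qquad\|\omega_i\|\le C\sqrt b\,\eta\tau^k2^{i'-i}.$$

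Now take any $(\pi,\omega)=\sum_{\sigma\ne\sigma^\star}t_\sigma v_\sigma$ with $t_\sigma\ge0$. Define

$$\mu_i=\sum_{\sigma:\ k(\sigma)\text{ in block }i}t_\sigma\tau^{k(\sigma)},\qquad\nu_i=\sum_{i'\le i}2^{i'-i}\mu_{i'} .$$

Then $\|\nu\|\le2\|\mu\|$, and summing the previous bounds gives

$$2\gamma\mu_i\le\sqrt2\,\|\pi_i\|+C\eta\nu_i,\qquad\|\omega_i\|\le C\sqrt b\,\eta\nu_i .$$

For small $c_0$, the first inequality implies $\gamma\|\mu\|\le\sqrt2\|\pi\|$. The second then implies

$$\|\omega\|\le C\sqrt b\,(\eta/\gamma)\|\pi\|\le\|\pi\|/\sqrt b .$$

This holds on all of $\mathcal T(x^\star)$. Splitting $g=(g_1,g_2)\in\mathbb R^{2m}\times\mathbb R^D$, we obtain

$$\delta(x^\star)\le E\big(\|g_1\|+\|g_2\|/\sqrt b\big)^2\le2(2m+D/b)=6m .$$

**Choice of parameters.** Take $m=\lfloor\delta/6\rfloor$ and $b=\big\lfloor\sqrt{\log(1/\epsilon)/(C_2m)}\big\rfloor$. If $b\ge1$, then (14) shows that $D-1$ calls do not achieve (1), and $D=mb\ge c\sqrt{\delta\log(1/\epsilon)}$. If $b=0$, then $\log(1/\epsilon)\le C_2\delta$, and Section 6.3.1 already gives the full bound. ∎

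### 6.4 The proof of Proposition 1

Let $P_S$ be the orthogonal projector onto the span of the columns $A_j$ with $j\in S$. For $p\in\mathcal K-x^\circ$,

$$\begin{aligned}\langle g,Ap\rangle&=\langle P_Sg,Ap\rangle+\sum_{j\notin S}p_j\langle g,(I-P_S)A_j\rangle\\&\le\Big(\|P_Sg\|+\Gamma\max_{j\notin S}|\langle g,(I-P_S)A_j\rangle|\Big)\|Ap\| .\end{aligned}$$

The bracket therefore bounds $\|\Pi_{\mathcal T(x^\circ)}g\|$. We have $E\|P_Sg\|^2\le|S|$. The maximum is taken over at most $d$ centered Gaussian variables of variance at most one, so its second moment is at most $C\log(2d)$. ∎
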